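# On the Regularity of Optimal Controls Appearing Nonlinearly in an Elliptic Neumann Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the control enters an elliptic Neumann problem nonlinearly and carries no cost, Filippov's lemma provides an optimal control as a measurable selection. We ask how irregular this control can be. Suppose that the control acts effectively throughout the domain. For the pointwise smallest and largest states, no regularity can be expected. At every other $L^1$-local solution $\bar u$, we show that Pontryagin's principle holds with a weighted quadratic growth in $L^1$. No structural assumption or second order sufficient condition is needed. If the nonlinearity is smooth with nonvanishing mixed derivative, and the state and the adjoint state $\bar\varphi$ belong to $H^2$, it follows that $\bar\varphi\bar u$ has bounded variation. For smooth data in the plane, interior switching curves between two nondegenerate branches are of class $C^2$ and cannot cross where $\bar\varphi\ne0$. We also prove a converse to the growth condition in the plane, for $C^1$ adjoint states with regular zero set. Examples show the sharpness of the results.

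**Key words.** optimal control, semilinear elliptic equation, measurable selection, Pontryagin's principle, bounded variation, switching set

**AMS subject classifications.** 49K20, 49N60, 35J61

## 1. Introduction

We consider the optimal control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u):=\int_\Omega L(x,y_u(x))\,dx,
$$

where $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta \text{ a.e.}\}$ and $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Casas and Tröltzsch [4] proved that (P) is solvable without any convexity in $u$. They first find an optimal state and then recover a control by Filippov's lemma. This control is only known to be measurable. As there is no Tikhonov term, there is no projection formula from which more could be deduced. We therefore ask: *how irregular can an optimal control of (P) be?*

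Among the states of (1.1) there is a pointwise smallest one and a pointwise largest one. We call them *extremal*. An optimal control with an extremal state may switch on an arbitrary measurable set, even for polynomial data. We show that the situation is different for the controls that we call *two-sided*. If the control acts effectively throughout $\Omega$, these are all controls with a nonextremal state.

Let $\bar u$ be a two-sided $L^1$-local solution with state $\bar y$ and adjoint state $\bar\varphi$, and let $H=L+\varphi f$. Our main results are the following.

- There is $\kappa>0$ such that, for all $u\in\mathcal U_{ad}$,
$$
\int_\Omega [H(x,\bar y,\bar\varphi,u)-H(x,\bar y,\bar\varphi,\bar u)]\,dx\ \ge\ \kappa\,\big\|\bar\varphi\,[f_y(\cdot,\bar y,u)-f_y(\cdot,\bar y,\bar u)]\big\|_{L^1(\Omega)}^2 \tag{1.2}
$$
(Theorem 4.1). In particular, the adjoint state does not depend on the selection.
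- If $f$ is smooth, $f_{yu}$ is bounded away from zero along $\bar y$, and $\bar y,\bar\varphi\in H^2(\Omega)$, then $\bar\varphi\bar u\in BV(\Omega)$ (Theorem 5.1).
- For smooth data, consider an interior point with $\bar\varphi\neq0$ at which $\bar u$ switches between two nondegenerate branches with different values of $f_y$. In dimension two, the switching set is locally a $C^2$ curve. In dimension three, it is a $C^2$ surface outside a set of locally finite length (Theorem 5.2).
- In dimension two, if $\bar\varphi$ is $C^1$ with regular zero set, then (1.2) is exactly what a two-sided Pontryagin point needs in order to become optimal when a large multiple of $\|y-\bar y\|_{L^2}^2$ is added to $J$ (Theorem 6.1).

Let us relate this to earlier work. Quadratic growth in $L^1$ is usually derived from a *structural assumption* on the measure of the set where a switching function is small; see [16], [5], [6] and [4]. A similar assumption on the state is imposed in [13] for a nonsmooth equation. In [1], growth of the Hamiltonian is part of a characterization of quadratic growth of the objective. Here (1.2) follows from local optimality alone.

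Buttazzo, Casado-Díaz and Maestre [2] obtained $BV$ regularity for optimal potentials of Schrödinger equations with a control cost. Their result concerns the product of the potential with the state and the adjoint state. For a bilinear problem without control cost, the control jumps on the nodal set of $\bar y$, where the product $\bar y\bar\varphi\bar u$ gives no information. Theorem 5.1 does not need the factor $\bar y$.

Smoothness of planar interfaces is known for unstable free boundary problems [12], [7]. It was recently extended by Ferreri, Mazari-Fouquer and Prunier [9] to bang-bang control problems that reduce to such equations. We use no such reduction, and no sign, monotonicity or convexity condition on $L$.

Some ideas are borrowed. A logarithmic divergence also excludes crossings in [12]. The qualitative principle that minimizers avoid concave kinks is familiar from [3] and from the strong stationarity conditions in [8]. Lemma 3.2 is De Giorgi's isoperimetric argument, and Theorem 5.1 uses Nirenberg's translation method. The new step is the variation in Theorem 4.1, which moves the whole state by at least $\tau$ at a cost of order $\tau^2$.

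The paper is organized as follows. Section 2 contains the assumptions and two estimates. Two-sided controls are introduced in Section 3, and (1.2) is proved in Section 4. Regularity is the subject of Section 5. Section 6 contains the converse and the examples. In Section 7 we deduce strong convergence of finite element controls.

## 2. Assumptions and preliminary results

The following assumptions hold throughout. Subscripts $y,u$ on $f$, $L$ and $H$ denote partial derivatives, $|E|$ is the Lebesgue measure of $E$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded connected Lipschitz domain with boundary $\Gamma$, and $-\infty<\alpha<\beta<\infty$. The operator $A$ is associated with the form
$$
a(y,v)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}y\,\partial_{x_j}v+a_0\,yv\Big)dx .
$$
Here $a_{ij},a_0\in L^\infty(\Omega)$, the matrix $(a_{ij})$ is uniformly elliptic, $a_0\ge0$ and $a_0\not\equiv0$.

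**(A2)** $f:\Omega\times\mathbb R^2\to\mathbb R$ is a Carathéodory function of class $C^2$ in $(y,u)$, and $f(\cdot,0,\alpha)\in L^{\bar p}(\Omega)$ for some $\bar p>n/2$. We have $f_y\le0$ for $u\in[\alpha,\beta]$. The first and second derivatives in $(y,u)$ are bounded on $\Omega\times[-R,R]\times[\alpha,\beta]$ for every $R$.

**(A3)** $L:\Omega\times\mathbb R\to\mathbb R$ is a Carathéodory function of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$ and $L_y(\cdot,0)\in L^{\bar p}(\Omega)$. The derivative $L_{yy}$ is bounded on $\Omega\times[-R,R]$ for every $R$.

For every $u\in\mathcal U_{ad}$, equation (1.1) has a unique solution, and these solutions are uniformly bounded in $H^1(\Omega)\cap C^{0,\mu}(\bar\Omega)$ for some $\mu>0$; see [4] and [15, Chapter 4]. Given $\bar u\in\mathcal U_{ad}$ with state $\bar y$, the adjoint state $\bar\varphi\in H^1(\Omega)\cap C(\bar\Omega)$ is defined by

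$$
a(v,\bar\varphi)=\int_\Omega\big[f_y(x,\bar y,\bar u)\bar\varphi+L_y(x,\bar y)\big]v\,dx\qquad\forall v\in H^1(\Omega). \tag{2.1}
$$

A *local solution* is always meant in the sense of $L^1(\Omega)$, or equivalently of any $L^p(\Omega)$ with $p<\infty$.

**Lemma 2.1.** *For every $\Lambda>0$ there are $C_1,c_0>0$ with the following property. Let $c$ be measurable with $0\le c\le\Lambda$, let $g\in L^2(\Omega)$, and let $z$ solve $Az+cz=g$, $\partial_{n_A}z=0$. Then*
$$
\|z\|_\infty\le C_1\|g\|_2,\qquad \|z\|_2\le C_1\|g\|_1 . \tag{2.2}
$$
*If $g\ge0$, then*
$$
z\ge c_0\int_\Omega g\,dx\quad\text{in }\Omega. \tag{2.3}
$$

*Proof.* The first bound is Stampacchia's estimate. The second follows by transposition from the same estimate for $A^*$.

Let $g\geq 0$. Then $z$ is a nonnegative supersolution of the Neumann problem for $A+\Lambda$. By the weak Harnack inequality [10, Theorem 8.18], every point of $\bar\Omega$ has an open neighborhood whose intersection $V$ with $\Omega$ satisfies $\int_V z\le C\inf_V z$. At a boundary point, we apply that theorem after a bi-Lipschitz flattening and an even reflection. These operations preserve bounded measurable elliptic coefficients and the supersolution property.

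Cover $\Omega$ by finitely many such sets $V_i$. If $V_i\cap V_j\ne\emptyset$, then
$$
\inf_{V_j}z\le|V_i\cap V_j|^{-1}\int_{V_i}z\,dx\le C\inf_{V_i}z .
$$
Since $\Omega$ is connected, we get $\|z\|_1\le C\inf_\Omega z$. Testing the equation with $1$ gives $\int g=\int(a_0+c)z\le C\|z\|_1$. ∎

For a fixed $\bar u\in\mathcal U_{ad}$ and $s\in[\alpha,\beta]$, we set
$$
d(x,s)=f(x,\bar y(x),s)-f(x,\bar y(x),\bar u(x)),\qquad
e(x,s)=f_y(x,\bar y(x),s)-f_y(x,\bar y(x),\bar u(x)).
$$
For $u\in\mathcal U_{ad}$, we write $d_u(x)=d(x,u(x))$, $e_u(x)=e(x,u(x))$ and
$$
W(u)=\int_\Omega\bar\varphi\,d_u\,dx,\qquad N(u)=\int_\Omega|\bar\varphi\,e_u|\,dx .
$$
Thus (1.2) reads $W\ge\kappa N^2$. We fix a common bound $\Lambda$ for $|\bar\varphi|$, $|d|$, $|e|$, and for $|f_y|$ on $\Omega\times[-R,R]\times[\alpha,\beta]$, where $R$ bounds all admissible states.

**Lemma 2.2.** *Let $u\in\mathcal U_{ad}$ and $z=y_u-\bar y$. Then*
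$$
Az+cz=d_u\ \text{ in }\Omega,\qquad\partial_{n_A}z=0\ \text{ on }\Gamma, \tag{2.4}
$$
*for a function $c$ with $0\le c\le\Lambda$. Moreover, with $C$ independent of $u$,*
$$
\Big|J(u)-J(\bar u)-\int_\Omega\bar\varphi\,(d_u+e_uz)\,dx\Big|\le C\|z\|_2^2 . \tag{2.5}
$$

*Proof.* Subtracting the state equations gives (2.4) with $c=-\int_0^1f_y(\cdot,\bar y+tz,u)\,dt$. We test their difference with $\bar\varphi$, and (2.1) with $z$. This yields
$$
\int_\Omega L_y(x,\bar y)z\,dx=\int_\Omega\bar\varphi\,\big[f(x,y_u,u)-f(x,\bar y,\bar u)-f_y(x,\bar y,\bar u)z\big]dx .
$$
The bracket equals $d_u+e_uz+O(z^2)$. The left-hand side equals $J(u)-J(\bar u)+O(\|z\|_2^2)$. ∎

Every local solution satisfies Pontryagin's principle [4], which here takes the form
$$
\bar\varphi(x)\,d(x,s)\ge0\qquad\forall s\in[\alpha,\beta],\ \text{for a.a. }x\in\Omega. \tag{2.6}
$$
Indeed, suppose that $\bar\varphi\,d(\cdot,s)\le-\delta<0$ on a set $E$ of small positive measure. By (2.2) and (2.5), replacing $\bar u$ by $s$ on $E$ changes $J$ by at most $-\delta|E|+C|E|^{3/2}<0$.

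## 3. Extremal states and two-sided controls

Let $f_-(x,y)$ and $f_+(x,y)$ be the minimum and the maximum of $f(x,y,\cdot)$ on $[\alpha,\beta]$. Both are nonincreasing and locally Lipschitz in $y$. Hence the Neumann problems $Ay=f_\pm(x,y)$ have unique solutions $y_\pm\in H^1(\Omega)\cap C(\bar\Omega)$. By Filippov's lemma, these are states of admissible controls. By comparison, $y_-\le y_u\le y_+$ for all $u\in\mathcal U_{ad}$. We call $y_-$ and $y_+$ the *extremal states*. They do not depend on $L$.

Write $\bar f=f(\cdot,\bar y,\bar u)$ and $\bar f_\pm=f_\pm(\cdot,\bar y)$. Then $\bar y=y_\pm$ if and only if $\bar f=\bar f_\pm$ a.e. Condition (2.6) says that
$$
\bar f=\bar f_-\ \text{ a.e. in }\{\bar\varphi>0\},\qquad \bar f=\bar f_+\ \text{ a.e. in }\{\bar\varphi<0\}. \tag{3.1}
$$

**Definition 3.1.** A control $\bar u\in\mathcal U_{ad}$ is *two-sided* if there are a connected open set $\omega\subset\Omega$ and $\rho>0$ such that $\bar f_+-\bar f_-\ge\rho$ a.e. in $\omega$, and both $\omega\cap\{\bar f>\bar f_-\}$ and $\omega\cap\{\bar f<\bar f_+\}$ have positive measure.

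We say that the control *acts effectively* if
$$
\forall R>0\ \exists\rho_R>0:\quad f_+-f_-\ge\rho_R\ \text{ on }\Omega\times[-R,R]. \tag{3.2}
$$
This holds, for instance, if $f$ is continuous on $\bar\Omega\times\mathbb R\times[\alpha,\beta]$ and $f(x,y,\cdot)$ is never constant. Under (3.2) we may take $\omega=\Omega$, so that **$\bar u$ is two-sided if and only if $\bar y\notin\{y_-,y_+\}$.**

The local form of the definition also covers bilinear equations, $f=g(x,y)-uy$. There, $\bar u$ is two-sided unless, on each component of $\{\bar y\ne0\}$, it is a.e. equal to $\alpha$ or a.e. equal to $\beta$.

We begin with an inequality opposite to the structural assumption.

**Lemma 3.2.** *Let $\omega\subset\Omega$ be open and connected. If $\bar\varphi$ is positive somewhere in $\omega$ and $|\omega\cap\{\bar\varphi\le0\}|>0$, then there is $c>0$ such that*
$$
|\omega\cap\{0<\bar\varphi<\varepsilon\}|\ge c\,\varepsilon\qquad\text{for all small }\varepsilon>0 .
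$$
*The same statement holds for $-\bar\varphi$.*

*Proof.* There is a ball $B\subset\omega$ in which both $\{\bar\varphi>0\}$ and $\{\bar\varphi\le0\}$ have positive measure. Otherwise the characteristic function of $\{\bar\varphi>0\}$ would be locally a.e. constant, and hence a.e. constant in $\omega$.

Testing (2.1) with $w=\min\{\bar\varphi^+,\varepsilon\}$ gives $\|\nabla w\|_2^2\le C\varepsilon$. For small $\varepsilon$, the function $w$ equals $0$ and $\varepsilon$, respectively, on two fixed subsets of $B$ of positive measure. Poincaré's inequality in $W^{1,1}(B)$ therefore gives
$$
\varepsilon\le C\int_B|\nabla w|\,dx\le C\,|B\cap\{0<\bar\varphi<\varepsilon\}|^{1/2}\,\varepsilon^{1/2}.\qquad ∎
$$

**Lemma 3.3.** *Let $\bar u$ be two-sided and satisfy (2.6). There are $\rho_1,K_1,t_0>0$ such that, for each $\theta\in\{-1,1\}$ and $t\in(0,t_0]$, there exist $v\in\mathcal U_{ad}$ and a measurable set $E\subset\Omega$ with*
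$$
|E|=t,\qquad |\bar\varphi|\le K_1t\ \text{ and }\ \theta d_v\ge\rho_1\ \text{ a.e. in }E. \tag{3.3}
$$

*Proof.* We treat $\theta=1$, the other case being symmetric. By Filippov's lemma, there is $v\in\mathcal U_{ad}$ with $d_v=\bar f_+-\bar f$. By (3.1), we have $\bar\varphi\le0$ a.e. on $\omega\cap\{\bar f>\bar f_-\}$, a set of positive measure.

If $\bar\varphi$ is positive somewhere in $\omega$, Lemma 3.2 provides a set $E\subset\omega\cap\{0<\bar\varphi<t/c\}$ of measure $t$. On this set, $d_v=\bar f_+-\bar f_-\ge\rho$.

Otherwise $\bar\varphi\le0$ in $\omega$, and (3.1) forces $\bar\varphi=0$ a.e. on $\omega\cap\{\bar f<\bar f_+\}$. Then $\{\bar\varphi=0,\ d_v\ge\rho_1\}$ has positive measure for some $\rho_1>0$, and we choose $E$ inside it. ∎

**Remark 3.4.** The $L^2$-sufficiency theorem of [4] assumes stationarity and $H_{uu}(x,\bar y,\bar\varphi,s)=\bar\varphi f_{uu}(x,\bar y,s)\ge\nu>0$ for all $s\in[\alpha,\beta]$. Then (2.6) holds by convexity. The continuous function $\bar\varphi$ is bounded away from zero, so it has one sign, and (3.1) gives $\bar y\in\{y_-,y_+\}$. Lemma 3.3 also shows that a two-sided Pontryagin point cannot satisfy $|\{|\bar\varphi f_u|<\varepsilon\}|\le K\varepsilon^\gamma$ with $\gamma>1$. The solutions studied below thus lie outside the scope of those conditions.

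## 4. A necessary growth condition

**Theorem 4.1.** *Let $\bar u$ be a two-sided local solution of (P). Then there is $\kappa>0$ such that*
$$
W(u)\ge\kappa\,N(u)^2\qquad\forall u\in\mathcal U_{ad}. \tag{4.1}
$$

The idea is to switch the control on the set $E$ of Lemma 3.3. This costs $O(|E|^2)$, but by (2.3) it moves the state everywhere by a multiple of $|E|$. We then use a competing control wherever the displaced state favors it. The gain cannot exceed the cost.

*Proof.* Choose $\delta>0$ such that $J(w)\ge J(\bar u)$ whenever $w\in\mathcal U_{ad}$ differs from $\bar u$ on a set of measure at most $2\delta$. Partition $\Omega$ into measurable sets $D_1,\dots,D_k$ of measure at most $\delta$. With the constants of Lemmas 2.1 and 3.3, put
$$
K=\frac{1+C_1\Lambda|\Omega|^{1/2}}{c_0\rho_1},\qquad\tau_0=\frac{\min\{t_0,\delta\}}{K}.
$$
Fix $u\in\mathcal U_{ad}$, $\tau\in(0,\tau_0]$, $\theta\in\{-1,1\}$ and $i\in\{1,\dots,k\}$. The constants below do not depend on these choices.

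*Step 1: The variation.* Define
$$
S=\{x\in D_i:\ \bar\varphi d_u+\theta\tau\,\bar\varphi e_u<0\}.
$$
Since $\bar\varphi d_u\ge0$, we have
$$
\theta\bar\varphi e_u<0\quad\text{and}\quad|d_u|\le\tau|e_u|\le\Lambda\tau\qquad\text{a.e. in }S. \tag{4.2}
$$
Take $v$ and $E$ from Lemma 3.3 with $t=K\tau$. Let $w=v$ in $E$, $w=u$ in $S\setminus E$, and $w=\bar u$ elsewhere. Then $J(w)\ge J(\bar u)$.

*Step 2: The displacement of the state.* The function $z=y_w-\bar y$ solves (2.4) with right-hand side $\chi_Ed_v+\chi_{S\setminus E}d_u$. Keeping the coefficient $c$ fixed, we split $z$ accordingly. We apply (2.3) to $\theta$ times the first part and (2.2) to the second part. By (3.3) and (4.2),
$$
\theta z\ \ge\ c_0\rho_1K\tau-C_1\Lambda|\Omega|^{1/2}\tau\ =\ \tau\qquad\text{in }\Omega. \tag{4.3}
$$
Moreover, $\|z\|_2\le C_1\|d_w\|_1\le C\tau$ and $\|z\|_\infty\le C$.

*Step 3: Cost and gain.* From (3.3) we get
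$$
\Big|\int_E\bar\varphi\,(d_v+e_vz)\,dx\Big|\le C\tau^2 .
$$
On $S\setminus E$, (4.2) and (4.3) give $\bar\varphi e_uz=(\theta\bar\varphi e_u)(\theta z)\le-\tau|\bar\varphi e_u|$. Hence (2.5) yields
$$
0\le J(w)-J(\bar u)\le C\tau^2-\int_{S\setminus E}\big(\tau|\bar\varphi e_u|-\bar\varphi d_u\big)dx .
$$
The last integrand is at most $\Lambda^2\tau$, and $|E|=K\tau$. Therefore
$$
\int_S\big(\tau|\bar\varphi e_u|-\bar\varphi d_u\big)dx\le C\tau^2 .
$$

*Step 4: Conclusion.* As $i$ and $\theta$ vary, the sets $S$ form, up to a null set, a partition of the set where this integrand is positive. Summing, we obtain
$$
\tau N(u)-W(u)\le C_2\tau^2\qquad\text{for }0<\tau\le\tau_0 .
$$
Since $W(u)\ge0$ and $N(u)\le\Lambda^2|\Omega|$, this holds for all $\tau\ge0$ after enlarging $C_2$. The choice $\tau=N(u)/(2C_2)$ gives (4.1) with $\kappa=1/(4C_2)$. ∎

To control $u$ itself, we will use the condition
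$$
\exists\vartheta>0:\quad|f_{yu}(x,\bar y(x),s)|\ge\vartheta\qquad\forall s\in[\alpha,\beta],\ \text{for a.a. }x\in\Omega. \tag{4.4}
$$
It does not require $f$ to be monotone or convex in $u$. Some condition of this kind is needed: for $f=u^2$ on $[-1,1]$, the sign of an optimal control is arbitrary. Under (4.4), inequality (4.1) implies
$$
W(u)\ge\kappa\vartheta^2\,\|\bar\varphi\,(u-\bar u)\|_1^2\qquad\forall u\in\mathcal U_{ad}. \tag{4.5}
$$

**Corollary 4.2.** *Let $\bar u$ be a two-sided local solution.*

*(i) Every $u\in\mathcal U_{ad}$ with $y_u=\bar y$ has the adjoint state $\bar\varphi$. If (4.4) holds, then also $u=\bar u$ a.e. in $\{\bar\varphi\ne0\}$.*

*(ii) Let a bar denote evaluation at $(x,\bar y,\bar\varphi,\bar u)$, and let $I=\{\bar H_u=0\}$. With the convention $0/0=0$,*
$$
\int_I\frac{\bar H_{yu}^2}{\bar H_{uu}}\,dx\le\frac1{2\kappa}.
$$
*In particular, $\bar H_{uu}>0$ a.e. in $I\cap\{\bar H_{yu}\neq0\}$.*

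*Proof.* (i) We have $d_u=0$, so $\bar\varphi e_u=0$ by (4.1). Thus $\bar\varphi$ solves the adjoint equation of $u$. The second claim follows from (4.5).

(ii) By (2.6), $\bar H_{uu}\ge0$ on $I$. For $\varepsilon>0$, let $|v|=|\bar H_{yu}|/(\bar H_{uu}+\varepsilon)$ on $I$ and $v=0$ elsewhere. Take $v\ge0$ where $\bar u\le(\alpha+\beta)/2$, and $v\le0$ otherwise. Then $\bar u+tv\in\mathcal U_{ad}$ for small $t>0$. We insert this control in (4.1), divide by $t^2$ and let $t\to0$. With $X=\int_I\bar H_{yu}^2/(\bar H_{uu}+\varepsilon)\,dx$, we find
$$
\kappa X^2\le\frac12\int_I\bar H_{uu}v^2\,dx\le\frac X2 .
$$
Now let $\varepsilon\searrow0$. ∎

## 5. Regularity of optimal controls

In this section we additionally assume:

**(A4)** The function $F(x,y,s):=f(x,y,s)-f(x,y,\alpha)$ is the restriction of a function in $C^2(\mathbb R^n\times\mathbb R^2)$.

### 5.1. Bounded variation

The next theorem requires $\bar y,\bar\varphi\in H^2(\Omega)$. This holds, for example, if $\Omega$ is convex, $(a_{ij})$ is symmetric and Lipschitz, and $\bar p\ge2$; see [11, Section 3.2].

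**Theorem 5.1.** *Assume (A4), and let $\bar u$ be a two-sided local solution with $\bar y,\bar\varphi\in H^2(\Omega)$. Then*
$$
\bar\varphi\,F_y(\cdot,\bar y,\bar u)\in BV(\Omega).
$$
*If (4.4) holds, then $\bar\varphi\bar u\in BV(\Omega)$ and $\bar u\in BV_{loc}(\Omega\cap\{\bar\varphi\ne0\})$.*

*Proof.* Extend $\bar y$ and $\bar\varphi$ to compactly supported functions in $H^2(\mathbb R^n)$. These are continuous because $n\le3$. Set
$$
h(x,s)=\bar\varphi(x)F(x,\bar y(x),s).
$$
By (2.6), $\bar u(x)$ minimizes $h(x,\cdot)$ on $[\alpha,\beta]$ for a.a. $x\in\Omega$. By Filippov's lemma, we can extend $\bar u$ measurably so that this holds a.e. in $\mathbb R^n$.

For $\eta\in\mathbb R^n$ with $|\eta|\le1$, let $u_\eta=\bar u(\cdot+\eta)$ and
$$
I_\eta=\int_{\mathbb R^n}\big[h(x,u_\eta(x))-h(x,\bar u(x))\big]dx .
$$
The integrand is nonnegative, so $W(u_\eta)\le I_\eta\le I_\eta+I_{-\eta}$. A change of variables gives
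$$
I_\eta+I_{-\eta}=\int_{\mathbb R^n}\big[h(x+\eta,\bar u(x))+h(x-\eta,\bar u(x))-2h(x,\bar u(x))\big]dx .
$$
This integrand vanishes outside a fixed ball. Put $p(x)=(x,\bar y(x),\bar\varphi(x))$. By (A4) and Taylor's formula, the integrand is at most
$$
C\Big(|p(x+\eta)+p(x-\eta)-2p(x)|+|p(x+\eta)-p(x)|^2+|p(x-\eta)-p(x)|^2\Big).
$$
Since $p\in H^2_{loc}(\mathbb R^n)$, we conclude that $W(u_\eta)\le C|\eta|^2$. Theorem 4.1 now gives
$$
\int_\Omega|\bar\varphi|\,\big|F_y(x,\bar y,u_\eta)-F_y(x,\bar y,\bar u)\big|\,dx=N(u_\eta)\le C|\eta| . \tag{5.1}
$$

Let $b=\bar\varphi F_y(\cdot,\bar y,\bar u)$. Then
$$
\big|b(x+\eta)-\bar\varphi(x)F_y(x,\bar y(x),u_\eta(x))\big|\le C|p(x+\eta)-p(x)| .
$$
Together with (5.1), this yields $\|b(\cdot+\eta)-b\|_1\le C|\eta|$. Hence $b\in BV(\Omega)$.

Under (4.4), estimate (5.1) gives $\|\bar\varphi(u_\eta-\bar u)\|_1\le C|\eta|$, and the same argument applies to $\bar\varphi\bar u$. Finally, $1/\bar\varphi$ is locally bounded and locally in $W^{1,1}$ on $\{\bar\varphi\ne0\}$, and products of bounded $BV$ functions are $BV$. ∎

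### 5.2. The switching set

Let $x_0\in\Omega$ with $\bar\varphi(x_0)\ne0$, and set
$$
q(x,s)=\operatorname{sign}(\bar\varphi(x_0))\,F(x,\bar y(x),s).
$$
Near $x_0$, Pontryagin's principle says that $\bar u(x)$ minimizes $q(x,\cdot)$ on $[\alpha,\beta]$. We call a minimizer *nondegenerate* if it is an interior point with $q_{ss}>0$ or an endpoint with $q_s\ne0$.

**Theorem 5.2.** *Assume (A4), and let $\bar u$ be a two-sided local solution. Let $x_0\in\Omega$ with $\bar\varphi(x_0)\neq0$. Suppose that the $a_{ij}$ have Hölder continuous derivatives and $a_0$ is Hölder continuous near $x_0$, and that $f(\cdot,\cdot,\alpha)$ is Hölder continuous near $(x_0,\bar y(x_0))$. Let $s_1<s_2$ be global minimizers of $q(x_0,\cdot)$ with*
$$
F_y(x_0,\bar y(x_0),s_1)\ne F_y(x_0,\bar y(x_0),s_2),
$$
*and assume one of the following:*

*(a) $s_1=\alpha$, $s_2=\beta$, and $q(x,\cdot)$ is concave for all $x$ near $x_0$;*

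*(b) $s_1$ and $s_2$ are the only global minimizers, and both are nondegenerate.*

*Then, on a ball $B$ centered at $x_0$, there are $u_1,u_2\in C^1(B)$ and $\sigma\in C^2(B)$ with $u_i(x_0)=s_i$ and $\sigma(x_0)=0$ such that $\bar u=u_1$ a.e. in $\{\sigma>0\}$, $\bar u=u_2$ a.e. in $\{\sigma<0\}$, and*
$$
|\{x\in B:|\sigma(x)|\le\varepsilon\}|\le C\varepsilon\qquad\forall\varepsilon>0. \tag{5.2}
$$

*If $n=2$, then either $\nabla\sigma(x_0)\ne0$ or $\nabla^2\sigma(x_0)$ is definite. Thus, near $x_0$, the control $\bar u$ either jumps across a single $C^2$ curve or agrees a.e. with a $C^1$ function.*

*If $n=3$, then $\{\sigma=0\}$ is a $C^2$ surface outside the set $Z=\{\sigma=0,\ \nabla\sigma=0\}$, which has locally finite one-dimensional Hausdorff measure.*

*Proof.* By (3.1), $A\bar y$ equals $f_-(\cdot,\bar y)$ or $f_+(\cdot,\bar y)$ near $x_0$. Both functions are Hölder continuous there. By interior Schauder regularity, $\bar y$ is $C^2$ near $x_0$, and hence so is $q$.

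In case (a), take $u_1\equiv\alpha$ and $u_2\equiv\beta$. In case (b), for $x$ near $x_0$, the function $q(x,\cdot)$ has a unique minimizer $u_i(x)$ in a fixed small neighborhood of $s_i$. It is constant if $s_i$ is an endpoint, and it is $C^1$ by the implicit function theorem otherwise. By compactness, all global minimizers are among $u_1(x),u_2(x)$.

In both cases, the gradient of $q(x,u_i(x))$ is $(\nabla_xq)(x,u_i(x))$, which is $C^1$. Therefore
$$
\sigma(x):=q(x,u_2(x))-q(x,u_1(x))
$$
is $C^2$. The minimum of $q(x,\cdot)$ is attained at $u_1(x)$ or $u_2(x)$, and the minimizer is unique if $\sigma(x)\ne0$. This gives the representation of $\bar u$.

We shrink $B$ so that $|\bar\varphi|\,|e(\cdot,u_1)-e(\cdot,u_2)|\ge2b_0>0$ in $B$. Let $S_\varepsilon$ be the set in (5.2). On $S_\varepsilon$, choose $u(x)\in\{u_1(x),u_2(x)\}$ measurably with $|\bar\varphi e_u|\ge b_0$, and let $u=\bar u$ elsewhere. Then $|d_u|\le|\sigma|\le\varepsilon$ on $S_\varepsilon$, and (4.1) gives
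$$
\kappa b_0^2|S_\varepsilon|^2\le\Lambda\varepsilon|S_\varepsilon| .
$$
This proves (5.2).

Let $n=2$ and $\nabla\sigma(x_0)=0$. As $r\to0$, we have $r^{-2}\sigma(x_0+r\xi)\to Q(\xi):=\frac12\xi^\top\nabla^2\sigma(x_0)\xi$. By Fatou's lemma and (5.2),
$$
|\{\xi\in\mathbb R^2:|Q(\xi)|<1\}|\le\liminf_{r\to0}r^{-2}|S_{r^2}|<\infty .
$$
This set has infinite area if $Q$ is degenerate or indefinite. Hence $Q$ is definite, and $\sigma$ has one sign in a punctured neighborhood of $x_0$.

Let $n=3$, and let $Z'\subset Z$ be compact. For small $r$, choose a maximal family of disjoint balls of radius $r$ centered in $Z'$, and let $k_r$ be their number. On these balls $|\sigma|\le Cr^2$, so (5.2) gives $k_rr^3\le Cr^2$. The concentric balls of radius $3r$ cover $Z'$, and $k_rr\le C$. Hence $\mathcal H^1(Z')<\infty$. ∎

For a bilinear equation, $f=g(x,y)-uy$, conditions (A4) and (4.4) are automatic. Case (a) holds at every zero of $\bar y$ with $\bar\varphi\ne0$, and $\sigma=\pm(\beta-\alpha)\bar y$. So, for two-sided local solutions and data as smooth as in Theorem 5.2, *the nodal lines of a planar optimal state can cross in $\Omega$ only at zeros of the adjoint state.*

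## 6. Sufficiency of the growth condition

For $\lambda\ge0$, let $(\mathrm P_\lambda)$ be problem (P) with $L$ replaced by $L+\lambda(y-\bar y(x))^2$. This does not change the adjoint state of $\bar u$, so it does not affect (2.6) or (4.1).

**Theorem 6.1.** *Let $\bar u\in\mathcal U_{ad}$ satisfy (2.6) and (4.1). Assume one of the following:*

*(i) $n=2$, and $\bar\varphi$ extends to a function in $C^1(\mathbb R^2)$ whose gradient does not vanish on $\bar\Omega\cap\{\bar\varphi=0\}$;*

*(ii) there is a compact set $D\subset\Omega\cap\{\bar\varphi\ne0\}$ such that $e(x,s)^2\le C|d(x,s)|$ for all $s\in[\alpha,\beta]$ and a.a. $x\in\Omega\setminus D$.*

*Then there is $\lambda_0$ such that*
$$
J(u)+\lambda_0\|y_u-\bar y\|_2^2\ \ge\ J(\bar u)+\tfrac12W(u)\qquad\forall u\in\mathcal U_{ad}. \tag{6.1}
$$
*In particular, $\bar u$ is a global solution of $(\mathrm P_\lambda)$ for all $\lambda\ge\lambda_0$.*

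Together with Theorem 4.1, this gives a characterization. Under (i) or (ii), a two-sided control is a local solution of some $(\mathrm P_\lambda)$ if and only if it satisfies (2.6) and (4.1).

*Proof.* Let $z=y_u-\bar y$ and $W=W(u)=\|\bar\varphi d_u\|_1$. In case (i), put $U=\Omega$. In case (ii), choose open sets with $D\subset U\Subset U'\Subset\Omega\cap\{\bar\varphi\ne0\}$. We first show that, for some $\mu>0$,
$$
\|z\|_{C^{0,\mu}(\bar U)}\le C\big(W^{1/2}+\|z\|_2\big). \tag{6.2}
$$

In case (ii), $\|d_u\|_{L^2(U')}^2\le CW$. Hence (6.2) follows from (2.4) and the interior De Giorgi–Nash estimate [10, Theorem 8.24].

In case (i), we use that the solution operator of the Neumann problem maps $W^{1,4/3}(\Omega)^*$ continuously into some $C^{0,\mu}(\bar\Omega)$ when $n=2$; see [14, Theorem 3.14]. By (2.4), Sobolev extension and density, it suffices to prove
$$
\int_\Omega|d_u\psi|\,dx\le CW^{1/2}\|\psi\|_{W^{1,4/3}(\mathbb R^2)}\qquad\forall\psi\in C_c^\infty(\mathbb R^2). \tag{6.3}
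$$

Extend $d_u$ by zero. Cover $\bar\Omega$ by finitely many axis-parallel squares, on each of which one of $|\bar\varphi|$, $|\partial_1\bar\varphi|$, $|\partial_2\bar\varphi|$ has a positive lower bound. Let $G$ be such a square. After interchanging the coordinates if necessary, every vertical segment $T$ of $G$ meets $\{|\bar\varphi|<\varepsilon\}$ in a set of length at most $C\varepsilon$. Thus
$$
\int_T|d_u|\le C\varepsilon+\frac1\varepsilon\int_T|\bar\varphi d_u|\quad\forall\varepsilon>0,
\qquad\text{and so}\qquad
\int_T|d_u|\le C\Big(\int_T|\bar\varphi d_u|\Big)^{1/2}.
$$
Using the Cauchy–Schwarz inequality in $x_1$ and $\sup_{x_2}\psi^2\le2\int|\psi\,\partial_2\psi|\,dx_2$, we obtain
$$
\int_G|d_u\psi|\,dx\le CW^{1/2}\Big(\|\psi\|_{L^4(\mathbb R^2)}\|\nabla\psi\|_{L^{4/3}(\mathbb R^2)}\Big)^{1/2}.
$$
Since $W^{1,4/3}(\mathbb R^2)\subset L^4(\mathbb R^2)$, this proves (6.3) and hence (6.2).

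By (6.2) and Ehrling's lemma, $\|z\|_{C(\bar U)}\le\varepsilon W^{1/2}+C_\varepsilon\|z\|_2$ for every $\varepsilon>0$. For small $\varepsilon$, (4.1) gives
$$
\int_U|\bar\varphi e_uz|\,dx\le(W/\kappa)^{1/2}\|z\|_{C(\bar U)}\le\tfrac14W+C\|z\|_2^2 .
$$
In case (ii), Young's inequality gives $|\bar\varphi e_uz|\le\frac14\bar\varphi d_u+Cz^2$ on $\Omega\setminus U$. Inserting these bounds in (2.5), we obtain (6.1). ∎

### Examples

In all examples, $A=-\Delta+1$. The first one shows that neither the extremal states nor the zeros of $\bar\varphi$ can be included in the $BV$ result.

**Example 6.2.** Let $\Omega$ be a square, $[\alpha,\beta]=[-1,1]$ and
$$
f(x,y,u)=b^2-u^2-(1+u)y .
$$
Then (3.2), (4.4) and (A4) hold.

For $b=1$ and $L=y$, all states are nonnegative. Every measurable control with values $\pm1$ has the state $0=y_-$ and is optimal, with $\bar\varphi\ge1/3$. The conclusions of Theorems 4.1 and 5.1 fail.

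For $b=1/2$ and $L=y^2$, every measurable control with values $\pm1/2$ is optimal and two-sided. Here $\bar\varphi\equiv0$.

The remaining examples are bilinear, with $\alpha=0$ and $f=g(x)-uy$. We prescribe $\bar y,\bar\varphi\in C^1(\bar\Omega)$ with bounded Laplacians and zero normal derivatives, and set
$$
\bar u=\beta\chi_{\{\bar y\bar\varphi>0\}},\qquad g=A\bar y+\bar u\bar y,\qquad L(x,y)=(A\bar\varphi+\bar u\bar\varphi)(x)\,y .
$$
Then $\bar y$ and $\bar\varphi$ are the state and adjoint state of $\bar u$, and (2.6) holds. For $\lambda>0$, the objective of $(\mathrm P_\lambda)$ is a tracking functional up to a constant. We have
$$
W(u)=\|\bar y\bar\varphi(u-\bar u)\|_1,\qquad N(u)=\|\bar\varphi(u-\bar u)\|_1 .
$$
If
$$
|\{|\bar y|\le\varepsilon\}|\le C\varepsilon\qquad\forall\varepsilon>0, \tag{6.4}
$$
then $N(u)\le C\varepsilon+W(u)/\varepsilon$ for all $\varepsilon>0$, and (4.1) follows.

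**Example 6.3 (a crossing that is never optimal).** Let $\Omega=(0,\pi)^2$, $\bar y=\cos x_1\cos x_2$ and $\bar\varphi=\frac12+\cos x_2$. The control is bang-bang and is the unique minimizer of the Hamiltonian a.e. Its critical cone is $\{0\}$, so the usual second order necessary condition holds. The structural assumption holds for every $\gamma<1$.

The control is two-sided, since $\bar\varphi$ changes sign inside a nodal domain of $\bar y$. At $(\pi/2,\pi/2)$, the state has a saddle on its nodal set and $\bar\varphi=1/2$. Near this point, $g=3\bar y+\beta\bar y^+$ is Lipschitz. By Theorem 5.2, $\bar u$ is not a local solution of $(\mathrm P_\lambda)$ for any $\lambda$.

**Example 6.4 (an optimal crossing at a zero of $\bar\varphi$).** Let $\Omega=(0,\pi)^2$ and $\bar\varphi=\cos x_2$. Let $\bar y$ solve the monotone Neumann problem
$$
Ay+\beta\chi_{\{\bar\varphi y>0\}}\,y=2\cos x_1 ,
$$
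so that $g=2\cos x_1$ is smooth. We have $|\bar y|\le2$. Reflection and $W^{2,p}$ estimates give $\|\bar y-\cos x_1\|_{C^1(\bar\Omega)}\le C\beta$.

For small $\beta$, (6.4) holds, and the nodal set of $\bar y$ is a curve crossing the line $x_2=\pi/2$. By Theorem 6.1(i), the two-sided checkerboard control $\bar u$ is a global solution of $(\mathrm P_\lambda)$ for large $\lambda$. Thus crossings do occur at zeros of $\bar\varphi$.

Here $\bar\varphi\bar u$ jumps across the nodal curve of $\bar y$, so $BV$ cannot be replaced by $W^{1,1}$ in Theorem 5.1. Switching $\bar u$ on $\{|\bar y|<\varepsilon\}$ gives $W\le C\varepsilon^2$ and $N\ge c\varepsilon$. So the exponent $2$ in (4.1) cannot be lowered.

**Example 6.5 (singular switching surfaces).** Let $\Omega=(-2\pi,2\pi)^3$, $\bar\varphi=\cos(x_1/2)$ and
$$
\bar y=\zeta\big(x_1^2+x_2^2-k(x_3)\big).
$$
Here $\zeta$ is smooth and nondecreasing, with $\zeta(t)=t$ for $t\le1/2$ and $\zeta(t)=1$ for $t\ge2$. The function $k$ is smooth, with $k\le1$ everywhere and $k(t)\le-2$ for $|t|\ge2$.

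For $\varepsilon<1/2$, each horizontal section of $\{|\bar y|\le\varepsilon\}$ has area at most $2\pi\varepsilon$, so (6.4) holds. On $D=[-2,2]^3$ we have $\bar\varphi>0$. Outside $D$ we have $\bar y=1$, and hence $e^2\le\beta|d|$. By Theorem 6.1(ii), $\bar u$ is a global solution of $(\mathrm P_\lambda)$ for large $\lambda$. It is two-sided because $\bar\varphi$ changes sign where $\bar y=1$.

If $k(t)=t^2$ near $0$, the switching surface has a conical point. If $k\ge0$ on $[-1,1]$ and vanishes there exactly on a Cantor set of positive measure, the singular set has positive length. The bound for $n=3$ in Theorem 5.2 is therefore sharp.

## 7. Convergence of discrete controls

Let $\Omega$ be polygonal or polyhedral, and let $Y_h$ be the space of continuous piecewise linear functions on a quasi-uniform family of triangulations. The discrete state equation is
$$
a(y_h,v_h)=\int_\Omega f(x,y_h,u_h)\,v_h\,dx\qquad\forall v_h\in Y_h. \tag{7.1}
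$$
Under the discretization assumptions of [4], the discrete optimal states are uniformly bounded and converge in $H^1(\Omega)$, along subsequences, to optimal states of (P). The control belonging to such a limit is again obtained by measurable selection. Theorem 4.1 identifies it as a strong limit of the discrete controls on $\{\bar\varphi\neq0\}$.

**Theorem 7.1.** *Let $\bar u$ be a two-sided local solution satisfying (4.4). Let $(y_h,u_h)\in Y_h\times\mathcal U_{ad}$ satisfy (7.1) along a sequence $h\to0$. If $\{y_h\}$ is bounded in $L^\infty(\Omega)$ and $y_h\rightharpoonup\bar y$ in $H^1(\Omega)$, then*
$$
u_h\to\bar u\quad\text{in }L^p(\Omega\cap\{\bar\varphi\ne0\})\qquad\forall p\in[1,\infty) .
$$

*Proof.* Choose $\varphi_h\in Y_h$ with $\varphi_h\to\bar\varphi$ in $H^1(\Omega)$. The functions $f(\cdot,y_h,u_h)$ are bounded in $L^{\bar p}(\Omega)\subset H^1(\Omega)^*$. Hence
$$
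\int_\Omega f(x,y_h,u_h)\bar\varphi\,dx=a(y_h,\varphi_h)+o(1)\ \longrightarrow\ a(\bar y,\bar\varphi)=\int_\Omega\bar f\,\bar\varphi\,dx .
$$
Moreover, $|f(\cdot,y_h,u_h)-f(\cdot,\bar y,u_h)|\le C|y_h-\bar y|\to0$ in $L^2(\Omega)$. Thus $W(u_h)\to0$, and (4.5) gives $\bar\varphi(u_h-\bar u)\to0$ in $L^1(\Omega)$. Consequently, $u_h\to\bar u$ in measure on $\{\bar\varphi\ne0\}$. The claim follows because the controls are uniformly bounded. ∎

## References

[1] T. Bayen, J. F. Bonnans, and F. J. Silva, *Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations*, Trans. Amer. Math. Soc., 366 (2014), pp. 2063–2087.

[2] G. Buttazzo, J. Casado-Díaz, and F. Maestre, *On the regularity of optimal potentials in control problems governed by elliptic equations*, Adv. Calc. Var., 17 (2024).

[3] P. Cannarsa and H. Frankowska, *Some characterizations of optimal trajectories in control theory*, SIAM J. Control Optim., 29 (1991), pp. 1322–1347.

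[4] E. Casas and F. Tröltzsch, *On optimal control problems with controls appearing nonlinearly in an elliptic state equation*, SIAM J. Control Optim., 58 (2020), pp. 1961–1983.

[5] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

[6] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Second-order analysis and numerical approximation for bang-bang bilinear control problems*, SIAM J. Control Optim., 56 (2018), pp. 4203–4227.

[7] S. Chanillo, C. E. Kenig, and T. To, *Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$*, J. Funct. Anal., 255 (2008), pp. 2299–2320.

[8] C. Christof, C. Clason, C. Meyer, and S. Walther, *Optimal control of a non-smooth semilinear elliptic equation*, Math. Control Relat. Fields, 8 (2018), pp. 247–276.

[9] L. Ferreri, I. Mazari-Fouquer, and R. Prunier, *Unstable free boundary problems in optimal control theory: existence and regularity*, arXiv:2605.00694, 2026.

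[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[12] R. Monneau and G. S. Weiss, *An unstable elliptic free boundary problem arising in solid combustion*, Duke Math. J., 136 (2007), pp. 321–341.

[13] V. H. Nhu, *On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control*, arXiv:2009.12124.

[14] R. Nittka, *Regularity of solutions of linear second order elliptic and parabolic boundary value problems on Lipschitz domains*, J. Differential Equations, 251 (2011), pp. 860–880.

[15] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, AMS, Providence, 2010.

[16] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
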